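# Merit order label attribution for bidding in conversion funnels

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A bidder in display advertising pays for each display but is rewarded once per user. Label attribution splits this reward into labels on which a bidding model is trained. The additive rule of Bompaire, Désir and Heymann is optimal for a bidder who ignores future auctions. We ask what can be guaranteed against forward-looking policies when displays both reinforce and saturate one another.

**Methodology/results:** We study second-price auctions with at most $L$ opportunities per user and a budget on expected spend. Opportunities and prices have a known distribution and do not react to the bids, and each price is revealed after its auction. Our main result concerns funnel rewards: a user's displays fall into hidden stages, the response to the number of displays in a stage has any nondecreasing shape, and stages are complements. We credit displays in a randomized order of merit instead of in order of time. From polynomially many user-level rewards, this rule learns a strategy whose revenue is within $\varepsilon$ of the best mixture from any given policy class and whose spend is $O(\log^2(L/\varepsilon))$ times the budget. For $\varepsilon=1/(2L)$, this factor is optimal among algorithms that observe at most $\exp(L^{c})$ users, for some $c>0$. By contrast, bidding a multiple of the mean label, estimated without the current price, can require a factor $\Omega(L/\log^2L)$, whatever the label attribution.

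**Managerial implications:** In the worst case, no way of splitting conversions repairs the usual pipeline. The price of a display belongs among the inputs of the valuation, even when it says nothing about the user.

**Keywords:** Online advertising, attribution, conversion funnel, autobidding

## 1. Introduction

A demand side platform buys displays one auction at a time, while its reward depends on the whole timeline of a user. The usual pipeline splits each reward into labels, trains a model to predict them, and bids the prediction times a multiplier that controls the spend.

Bompaire, Désir and Heymann (2020) isolated the first step and named it *label attribution*. Their FiPLA algorithm values a display by the lift it adds to the displays shown before it. This valuation is myopic optimal, and they point out that this criterion leaves out the interplay with later auctions.

In a conversion funnel, that interplay works in two directions. Displays that serve different stages need each other, whereas displays that serve the same stage eventually become redundant. The reward is then neither submodular nor supermodular. Moreover, the bidder does not know which display serves which stage for a given user.

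*In this paper, we determine the order of the worst-case overspend needed to match the best dynamic policy in such a funnel when learning from user-level rewards, and we give a label attribution that attains it.*

### 1.1. Motivating example

Suppose that a user converts only after seeing both display A and a later display B, with prices $p_A$ and $p_B$. The lift of A over the empty history is zero. The additive rule, like last touch, gives all the credit to B. The bidder never buys A and earns nothing at any multiplier.

Now rank the displays by predicted return on spend, and let each receive its lift over those ranked above it. The display that looks worse comes last and takes the whole conversion, which raises its predicted return. The two returns balance at $1/(p_A+p_B)$. The bidder then buys both displays exactly when a conversion is worth their total price. Borrowing a term from electricity markets, we call this ranking the *merit order*.

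### 1.2. Contribution

All results are for the model of Section 3, in which rewards are monotone and opportunities do not react to the bids.

**A limit of the usual pipeline.** If the valuation is a mean label that does not condition on the current price, then every label attribution can lose a factor of order $L/\log^2L$ (Proposition 1). This holds even when the attribution is tailored to the instance.

**A fixed point.** Under perfect learning, the merit order attribution has a fixed point at which bidding is exactly optimal for a given multiplier. For supermodular rewards the fixed point is unique and optimal for all multipliers (Proposition 2).

**An algorithm for funnels.** With saturation, other fixed points can be poor. Our main result is that randomizing the merit order overcomes this. For funnel rewards of bounded granularity, with known price distribution and revealed prices, the algorithm comes within $\varepsilon$ of the best revenue in any policy class $\Pi$ at $O(\log^2(L/\varepsilon))$ times the budget (Theorem 1). It sees one reward per user and fits no model of the funnel. The number of users is polynomial in $L$, $1/\varepsilon$ and $\log|\Pi|$, with a polylogarithmic dependence on the budget.

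**A matching lower bound.** On some funnels, earning half of the optimal revenue requires either $\Omega(\log^2L)$ times the budget or $\exp(L^{\Omega(1)})$ users (Theorem 2).

**Agenda.** Section 2 reviews related work, Section 3 gives the model, and Section 4 presents the attribution and the two theorems. Proofs are in the Appendix.

## 2. Related Work

Attribution rules are mostly justified by axioms, as in Singal et al. (2022). On the bidding side, Bompaire, Gilotte and Heymann (2021) express the optimal bid through continuation values. Heymann, Gilotte and Chan-Renous (2023) solve a model in which value depends on the time since the last win, and Heymann and Sakhi (2026) learn to bid in it from aggregated feedback. Patard et al. (2026) find in simulations that planning outperforms the myopic valuation. Iyengar and Singal (2024) optimize funnels whose states are observed. For a general policy class without such structure, the classical sample bound is exponential in the horizon (Kearns, Mansour and Ng 1999).

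Our fixed point result adapts classical tools. Its first part follows the proof by Derks (1992) that core allocations are mixtures of marginal vectors (Weber 1988). Its second part is the lexicographically optimal base of Fujishige (1980) in a bidding setting; see also Chan and Ma (2025). Hazan and Kale (2012) learn with marginal vectors from bandit feedback, and El Halabi and Jegelka (2020) extend the method to approximately supermodular objectives. These guarantees vanish once a display can become redundant.

For submodular objectives, Filmus and Ward (2014) and Zhang et al. (2022) avoid poor local optima by averaging marginal values over subsamples. Our weights are in this spirit, and our random order is of the kind used for weighted Shapley values (Kalai and Samet 1987). The closest result we know for S-shaped responses is that of Shi et al. (2018). For an explicitly given instance with $n$ users and thresholds at most $r$, they approximate the best cost per satisfied user within $O(r\log^2n)$. Our budget holds in expectation, but our factor does not depend on thresholds, stages may interact, and the instance is hidden.

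Our lower bound hides a good set behind a symmetric function, as in Svitkina and Fleischer (2011) and Vondrák (2013). The new step is to do so within the class of funnels.

## 3. The Bidding Problem

### 3.1. Model and notations

Users are independent and identically distributed. A user $u$ generates at most $L$ opportunities in sequence. Opportunity $i$ is a pair $a_i=(x_i,p_i)$, where $x_i$ is a vector of features that includes the position $i$, and $p_i>0$ is the highest competing bid. The bidder sees $x_i$ and bids. He wins and pays $p_i$ if his bid is at least $p_i$.

**Reward.** If he wins the set $S$, he observes one reward in $[0,1]$ with mean $R_u(S)$. The function $R_u$ is hidden and nondecreasing, with $R_u(\emptyset)=0$. It may be correlated with the features and prices in any way. We write $R_u(i\mid S)=R_u(S\cup\{i\})-R_u(S)$.

**Assumption 1.** The opportunities do not depend on the bids. The set $\mathcal A$ of pairs that occur is finite, and their probabilities are known. Each price is revealed after its auction.

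**Policies.** A *policy* bids as a function of the features. We identify it with the set $A\subseteq\mathcal A$ of pairs that it wins, so policies are the sets closed under lowering the price. Features may record all earlier features and prices. Policies therefore include rules that react to their own past wins, such as frequency caps.

Extend $R_u$ to subsets of $\mathcal A$ by ignoring the pairs that $u$ does not generate. The *revenue* and *spend* of $A$ are
$$F(A)=\mathbb E\,R_u(A),\qquad c(A)=\sum_{a\in A}c(a),\quad\text{where } c(x,p)=p\cdot\mathbb P\big((x,p)\text{ occurs}\big).$$
A *strategy* draws a policy at random for each user, and its revenue and spend are the corresponding means. For a class $\Pi$ of policies containing $\emptyset$, let $\mathrm{OPT}_\Pi(B)$ be the best revenue of a strategy supported on $\Pi$ with spend at most $B$. We drop the subscript when $\Pi$ contains all policies.

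### 3.2. Funnel rewards

**Definition 1 (funnel reward).** $R$ is a *funnel reward with granularity* $\Gamma\ge1$ if there are disjoint sets of opportunities $C_1,\dots,C_d$ (stages), doses $w_i>0$ and a nondecreasing function $h$ such that
$$R(S)=h(W(S)),\qquad W_j(S)=\sum_{i\in S\cap C_j}w_i,$$
and the following hold, where $e_j$ is the $j$th unit vector.

1. For $b>0$, the increment $h(W+be_j)-h(W)$ is nondecreasing in the coordinates of $W$ other than $j$.
2. For every $S$ and $j$, the slopes $[h(W(S)+be_j)-h(W(S))]/b$, for $0<b\le\max_{i\in C_j\setminus S}w_i$, are within a factor $\Gamma$ of one another.

The first condition says that stages are complements. The second is automatic for unit doses: interpolating $h$ multilinearly between integer points gives $\Gamma=1$. Unit doses already cover:

- every nondecreasing frequency-response curve, including hard thresholds;
- products of such curves across stages;
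- every monotone supermodular reward, with one display per stage.

The stages, the doses and $h$ are hidden and may differ across users. Hence the model $1-\prod_{i\in S}(1-q_i)$ is covered too, by drawing the set of effective displays as part of the user. A logistic response with doses at most $\bar w$, net of its baseline, has $\Gamma\le e^{\bar w}$.

### 3.3. Label attribution

Following Bompaire, Désir and Heymann, a *label attribution* maps a user and a won set $S$ to nonnegative labels on $S$ that sum to $R_u(S)$. It may use independent randomness.

Its *price-blind valuation* is the mean label of a won display given its features and, optionally, the earlier wins. The mean is taken over the logs of any strategy for which it is defined. A *price-blind bidder* bids this valuation times a multiplier $\lambda$, which may be drawn at random for each user, independently of her.

**Proposition 1.** For every $L\ge9$ there are an instance with supermodular rewards and a budget $B$ such that the following holds. For every label attribution and every $\beta\ge1$, a price-blind bidder with spend at most $\beta B$ has revenue at most
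$$\frac{42\,\beta\ln^2L}{L}\,\mathrm{OPT}(B).$$

## 4. The Merit Order Attribution

### 4.1. Merit order and fixed point equation

A *score* is a function $s:\mathcal A\to\mathbb R_+$ that is nonincreasing in the price. It predicts return on spend, and the corresponding valuation is $V(x,p)=p\,s(x,p)$. With multiplier $\lambda$, the bidder bids the highest $p$ such that $\lambda V(x,p)\ge p$. This is the policy $\{\lambda s\ge1\}$.

**Definition 2 (merit order attribution).** Sort $\mathcal A$ by decreasing score, breaking ties by a possibly random order that is independent of the user. The label of $a$ is $\mu_u(a)=R_u(a\mid P_a)$, where $P_a$ is the set of pairs that precede $a$.

For any multiplier, the labels of the won displays sum to the reward. A perfect prediction step returns the score that minimizes $\mathbb E\sum_i\big(V(a_i)-\mu_u(a_i)\big)^2/p_i$. We call $s$ a *fixed point* if, for some tie-breaking rule, this step returns $s$.

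**Proposition 2.**

1. For any monotone rewards and any $\lambda>0$, there is a fixed point $s$ such that $\{\lambda s\ge1\}$ maximizes $\lambda F-c$ over all policies.
2. If the rewards are supermodular, the fixed point is unique and has this property for every $\lambda$.

Saturation creates poor fixed points. Suppose that either of two displays suffices for a conversion. If the expensive one is ranked first, the cheap one receives no credit and stays last.

### 4.2. A randomized merit order

Fix a budget $0<B<c(\mathcal A)$, an accuracy $\varepsilon\in(0,1)$ and a bound $\Gamma$ on the granularity. Set
$$\Lambda=\ln(6L/\varepsilon),\qquad\kappa=5\Gamma\Lambda,\qquad Z=c(\mathcal A)/B .$$
Let $y$ be a score with values in $[0,1]$. Give opportunity $i$ a rate and a random rank,
$$\rho_i=\kappa\,\big(y(a_i)+1/Z\big),\qquad z_i=\xi_i/\rho_i,$$
where the $\xi_i$ are independent standard exponential variables. Its label is $\mu_i=R_u(i\mid\{l:z_l<z_i\})$. When any one display suffices for a conversion, the mean labels are proportional to the rates, which is the form of split used by FiPLA.

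We weight these labels and let
$$g_i=\mathbb E\Big[\frac{\kappa}{\xi_i}\,\mu_i\,\mathbf 1\{1<z_i\le Z\}\ \Big|\ u\Big],\qquad g_y(a)=\mathbb E\sum_i g_i\,\mathbf 1\{a_i=a\}.$$
The strategy $\pi_y$ draws one uniform $\tau\in(0,1)$ per user, and wins opportunity $i$ if and only if
$$\rho_i\ \ge\ \tau\max(\xi_i,e^{-\Lambda}).$$
Since $y$ is nonincreasing in the price, this is done by a bid placed before the price is seen.

The next result shows that whenever a policy earns much more than $\pi_y$, the weighted labels point toward it.

**Proposition 3.** Suppose that all rewards are funnel rewards with granularity at most $\Gamma$, and that $\sum_ac(a)y(a)\le B$. Then $\pi_y$ spends at most $30\Gamma\Lambda^2B$, and for every policy $O$,
$$F(O)-\mathrm{Revenue}(\pi_y)\ \le\ \sum_{a}g_y(a)\big(\mathbf 1_O(a)-y(a)\big)+\frac\varepsilon2 .$$

### 4.3. Merit order label attribution (MOLA) algorithm

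Each strategy on $\Pi$ with spend at most $B$ defines a score, namely its probability of winning each pair. Let $\mathcal Y$ be the convex set of these scores. The prediction step is an online learner that chooses points of $\mathcal Y$ and receives linear gains. The labels $g_i$ are not observed, so we estimate them by an experiment on one display per user.

> **Algorithm 1 (MOLA).** For $t=1,\dots,T$:
>
> 1. *Bidding step.* Take $y_t\in\mathcal Y$ from the learner. Draw uniformly a position $I\in\{1,\dots,L\}$, a sign $\varsigma\in\{-1,1\}$ and $U\in[0,1]$, and set $z=Z^U$. For a new user, win opportunity $I$ if and only if $\varsigma=1$. Win each other opportunity $i$ if and only if $z_i\le z$.
> 2. *Attribution step.* Observe the reward $r$ and give opportunity $I$ the estimated label $\hat g_t=2L\kappa\ln Z\cdot e^{-z\rho_I}\,\varsigma\,r$.
> 3. *Prediction step.* Give the learner the gain $y\mapsto\hat g_t\,y(a_I)$. The gain is zero if the user has fewer than $I$ opportunities.
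>
> *Output:* the strategy that draws $t$ uniformly for each user and plays $\pi_{y_t}$.

**Theorem 1.** Suppose that Assumption 1 holds and that all rewards are funnel rewards with granularity at most $\Gamma$. Let $\Pi$ be any class of policies containing $\emptyset$. If the learner has regret at most $\varepsilon T/2$ over $\mathcal Y$, then the output satisfies
$$\mathbb E[\mathrm{Revenue}]\ \ge\ \mathrm{OPT}_\Pi(B)-\varepsilon,\qquad \mathrm{Spend}\ \le\ 30\,\Gamma\ln^2(6L/\varepsilon)\,B .$$
With exponential weights as the learner, it suffices that
$$T\ \ge\ \big(20\,\Gamma L\Lambda\ln Z/\varepsilon\big)^2\,\ln|\Pi| .$$
When $\Pi$ contains all policies, projected gradient ascent gives the same guarantee in polynomial time, with $|\mathcal A|$ in place of $\ln|\Pi|$.

The class $\Pi$ need not contain an optimal policy. Playing the output on a random fraction $1/(30\Gamma\Lambda^2)$ of the users respects the budget and earns that fraction of the revenue. The spend on the $T$ training users is not counted.

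### 4.4. A matching lower bound

**Theorem 2.** There is a constant $c_0>0$ such that, for infinitely many $L$, there are a budget $B$ and a family of instances with the following properties.

1. Each instance satisfies Assumption 1, has $|\mathcal A|=L$ and funnel rewards with unit doses, and has $\mathrm{OPT}(B)\ge1/L$.
2. No algorithm that observes at most $\exp(L^{c_0})$ users returns, on every instance of the family, a strategy with expected revenue at least $\mathrm{OPT}(B)/2$ and expected spend at most $c_0B\ln^2L$.

The algorithm may bid as it likes during training and use unlimited computation. On the same instances, Theorem 1 with $\varepsilon=1/(2L)$ earns $\mathrm{OPT}(B)/2$ with spend $O(B\ln^2L)$, in polynomial time. The worst-case overspend is therefore $\Theta(\log^2L)$.

## 5. Conclusion

Crediting displays in order of merit gives label attribution a guarantee against dynamic policies. In funnels with unit doses, its overspend has the best possible order. The constants are large, so this is a statement about growth in $L$, and we report no experiments. The model excludes ads that change later opportunities, policies that react to clicks, and ads that lower the reward. Funnels that require interleaved stages to be completed in a set order are not covered in general, and we do not determine the best dependence on $\Gamma$.

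## Appendix: Proofs

### A.1. Proof of Proposition 1

There are two equally likely types of users, which the features reveal.

- Type 1 has $L$ opportunities and gives reward 1 if all are won, and 0 otherwise. Her prices are independent, equal to $L$ with probability $q=2\ln L/L\le1/2$ and to $1$ otherwise. Her features are the position and the past prices.
- Type 2 has one opportunity, with price $\bar p=L^2/(8\ln L)$ and reward 1.

Let $B=L(1+2\ln L)/2$. This pays for all type 1 opportunities, so $\mathrm{OPT}(B)\ge1/2$.

For type 1, let $m_i$ be the mean label of display $i$ when all displays are won, as a function of the price sequence. Then $m_i\ge0$ and $\sum_im_i=1$. Put $U_i=\mathbb E[m_i\mid p_1,\dots,p_{i-1}]$.

Labels vanish unless all displays are won. Given the past and a win at $i$, the law of $p_i$ has density at most $1/(1-q)\le2$ with respect to its prior, and later prices keep their prior law. So the valuation of display $i$ is at most $2U_i$, whatever the logging strategy.

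We bound $\sum_iU_i$ by the classical energy inequality. Since $\mathbb E[\sum_{l\ge i}U_l\mid p_1,\dots,p_{i-1}]\le1$, removing one factor at a time gives
$$\mathbb E\Big(\sum_iU_i\Big)^n\le n!\sum_{i_1\le\dots\le i_n}\mathbb E[U_{i_1}\cdots U_{i_n}]\le n!.$$
Hence $\mathbb E\exp(\frac12\sum_iU_i)\le2$, and $\mathbb P(\sum_iU_i\ge2\ln L)\le2/L$.

Take $\lambda<\bar p$. Type 2 has valuation 1 and is lost. Call $i$ *exposed* if $U_i<4\ln L/L$. The bid at an exposed position is below $L$, so it wins only if $p_i=1$. If $\sum_iU_i<2\ln L$, more than $L/2$ positions are exposed. Exposure is determined by past prices. So the probability that $\lceil L/2\rceil$ exposed positions exist and that the first $\lceil L/2\rceil$ of them all have price 1 is at most $(1-q)^{L/2}\le1/L$. The revenue is thus at most $3/(2L)$.

Any $\lambda\ge\bar p$ spends at least $\bar p/2$. Such multipliers therefore have probability at most $2\beta B/\bar p\le20\beta\ln^2L/L$. The total revenue is at most $21\beta\ln^2L/L$. ∎

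### A.2. Proof of Proposition 2

Let $v(a)=\mathbb E\,\mu_u(a)$ and $v(A)=\sum_{a\in A}v(a)$. The prediction step minimizes $\sum_a[c(a)s(a)^2-2v(a)s(a)]$ over the cone generated by the indicators of policies. By the optimality conditions, $s$ is the minimizer if and only if
$$v(A)\le\sum_{a\in A}c(a)s(a)\ \text{ for every policy }A,\quad\text{with equality for }A=\{s\ge t\},\ t>0. \tag{1}$$
For the labels built from $s$, telescoping gives $v(\{s\ge t\})=F(\{s\ge t\})$.

*Part 1.* For a chain of policies $\emptyset=A_0\subsetneq\dots\subsetneq A_n=\mathcal A$, let $\Phi(t)=\max_j[F(A_j)-tc(A_j)]$. Among chains containing a maximizer of $\lambda F-c$, choose one that maximizes $\int_0^\infty\Phi$, and among these a shortest one.

Let $\sigma_j=[F(A_j)-F(A_{j-1})]/c(A_j\setminus A_{j-1})\ge0$. These slopes strictly decrease, since otherwise a set could be dropped without changing $\Phi$. Moreover, every policy $D$ between $A_{j-1}$ and $A_j$ satisfies
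$$F(D)-F(A_{j-1})\le\sigma_j\,c(D\setminus A_{j-1}), \tag{2}$$
since otherwise inserting $D$ would raise $\Phi$ near $\sigma_j$. Let $s=\sigma_j$ on $A_j\setminus A_{j-1}$. This is a score, and $\{\lambda s\ge1\}$ attains $\Phi(1/\lambda)$, so it is optimal.

It remains to break ties. Consider a zero-sum game in which one player orders $A_j\setminus A_{j-1}$, the other picks $D$ as in (2), and the first pays $v(D\setminus A_{j-1})-\sigma_jc(D\setminus A_{j-1})$. Against a random $D$, order the pairs by decreasing $\mathbb P(a\in D)$. The sets $D_\theta=\{a:\mathbb P(a\in D)\ge\theta\}$ are then policies and prefixes of the order. The mean payment is
$$\int_0^1\big[F(D_\theta)-F(A_{j-1})-\sigma_jc(D_\theta\setminus A_{j-1})\big]\,d\theta\le0 .$$
By the minimax theorem, some random order pays at most zero against every $D$. Use it in each layer. For a policy $A$, summing over $j$ with $D=A_{j-1}\cup(A\cap A_j)$ gives the inequality in (1). Equality on level sets follows from the definition of $\sigma_j$.

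*Part 2.* By supermodularity, $\mu_u(a)\ge R_u(a\mid P_a\cap A)$. Summing over $a\in A$ gives $v(A)\ge F(A)$. At a fixed point, (1) yields
$$\lambda F(A)-c(A)\le\sum_{a\in A}c(a)(\lambda s(a)-1)\le\sum_ac(a)(\lambda s(a)-1)^+,$$
with equality for $A=\{\lambda s\ge1\}$.

If $s'$ is another fixed point, then $\sum_{a\in A}c(a)s'(a)=F(A)\le\sum_{a\in A}c(a)s(a)$ for $A=\{s'\ge t\}$. Integrating over $t>0$ gives $\sum c\,s'^2\le\sum c\,ss'$. Adding the symmetric inequality gives $\sum c\,(s-s')^2\le0$. ∎

### A.3. Proof of Proposition 3

Fix a user, write $R=R_u$ and $y_i=y(a_i)$, and identify $O$ with the opportunities it wins. View $z_i$ as the arrival time of $i$. Let $S_z=\{i:z_i\le z\}$ and $S_i^-=\{l:z_l<z_i\}$. The density of $z_i$ is $\rho_i\,\mathbb P(i\notin S_z)$. By independence, for every $\phi\ge0$,
$$\mathbb E\,\phi(z_i,S_i^-)=\int_0^\infty\rho_i\,\mathbb E\big[\mathbf 1\{i\notin S_z\}\,\phi(z,S_z)\big]\,dz. \tag{3}$$
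Since $\xi_i=\rho_iz_i$, and $R(i\mid S)=0$ for $i\in S$, this gives
$$g_i=\kappa\int_1^Z\mathbb E\,R(i\mid S_z)\,\frac{dz}z . \tag{4}$$

**Lemma 1.** $\ \sum_{i\in O}g_i\ge R(O)-\mathbb E\,R(S_1)-2Le^{-\Lambda}$.

*Proof.* We measure progress toward $O$ by $G(S)=h(W(S)\wedge W(O))$, where $\wedge$ is the coordinatewise minimum. The function $G$ is nondecreasing, $G\le R$, and $G(S)=R(O)$ for $S\supseteq O$.

Let $m_j(S)$ be the total dose of $(O\cap C_j)\setminus S$. Call stage $j$ *short* at $S$ if $W_j(S)<W_j(O)$. Equivalently,
$$\sum_{i\in(S\cap C_j)\setminus O}w_i<m_j(S). \tag{5}$$

*Step 1: comparing progress with the lifts of $O$.* Let $j$ be short at $S$, and let $\sigma_j$ be the infimum of the slopes in Definition 1. Then
$$\sum_{i\in O\cap C_j}R(i\mid S)\ge\sigma_j\,m_j(S).$$
Adding $i\in C_j\setminus S$ raises the $j$th coordinate of $W(S)\wedge W(O)$ from $W_j(S)$ by some $b\le\min(w_i,m_j(S))$. The two conditions of Definition 1 give
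$$G(i\mid S)\le h(W(S)+be_j)-h(W(S))\le\Gamma\sigma_j\min(w_i,m_j(S)).$$
If $i$ lies in no short stage, then $G(i\mid S)=0$.

Call $(z,S)$ *regular* if every short stage satisfies
$$z\sum_{i\in C_j\setminus S}\rho_i\min(w_i,m_j(S))\le5\Lambda\,m_j(S). \tag{6}$$
At a regular pair, the bounds above give $\sum_i\rho_iG(i\mid S)\le\frac\kappa z\sum_{i\in O}R(i\mid S)$. By (4) and then (3),
$$\sum_{i\in O}g_i\ \ge\ \mathbb E\sum_{i:\,1<z_i\le Z}\mathbf 1\{(z_i,S_i^-)\text{ is regular}\}\;G(i\mid S_i^-). \tag{7}$$

*Step 2: all arrivals are regular with high probability.* Except with probability $Le^{-\Lambda}$, we have $\xi_i\le\Lambda$ for all $i\in O$. Then $O\subseteq S_Z$, because $Z\rho_i\ge\kappa\ge\Lambda$. Also, any $i\in O$ that has not arrived before time $z$ has $z\rho_i\le\Lambda$. So the members of $O$ contribute at most $\Lambda m_j(S)$ to the left side of (6).

For the other displays, condition on the arrival times of $O$. As $z$ grows, $m_j(S_z)$ takes at most $|O\cap C_j|$ positive values. For each stage $j$ and each such value $m$, let $b_i=\min(w_i,m)/m\le1$ and
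$$M_z=\prod_{i\in C_j\setminus O}\exp\Big((1-e^{-b_i})\,\rho_i\min(z,z_i)-b_i\mathbf 1\{z_i\le z\}\Big).$$
Each factor has mean 1 by direct integration, and is a martingale by memorylessness. The factors are independent, so $M$ is a nonnegative martingale with $M_0=1$. By Ville's inequality, $\mathbb P(\sup_zM_z>e^\Lambda)\le e^{-\Lambda}$. There are at most $L$ pairs $(j,m)$, so all these martingales stay at most $e^\Lambda$ except with probability $Le^{-\Lambda}$.

On this event, consider an arrival at time $z$ and the set $S$ just before it. Let $j$ be short at $S$ and take $m=m_j(S)$. By (5), the $b_i$ of the displays of $C_j\setminus O$ already in $S$ sum to less than 1. Since $1-e^{-b}\ge b/2$ on $[0,1]$,
$$\Lambda\ \ge\ \ln M_{z-}\ \ge\ \frac z2\sum_{i\in C_j\setminus(O\cup S)}\rho_ib_i-1 .$$
So the displays outside $O$ contribute at most $2(\Lambda+1)m\le4\Lambda m$ to (6), and $(z,S)$ is regular.

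*Step 3: telescoping.* With probability at least $1-2Le^{-\Lambda}$, all arrivals are regular and $O\subseteq S_Z$. The sum in (7) then equals $G(S_Z)-G(S_1)\ge R(O)-R(S_1)$. Otherwise it is nonnegative, hence at least $R(O)-R(S_1)-1$. Taking expectations proves the lemma. ∎

*Revenue.* Except with probability $Le^{-\Lambda}$, every $\xi_i$ exceeds $e^{-\Lambda}$, and $\pi_y$ wins exactly $S_{1/\tau}$. We have
$$R(S_{1/\tau})=R(S_1)+\sum_{i:\,1<z_i\le1/\tau}\mu_i .$$
Given the $\xi_l$, an opportunity with $z_i>1$ enters this sum with probability $1/z_i\ge\kappa y_i/\xi_i$. The mean reward of $\pi_y$ on this user is therefore at least
$$\mathbb E\,R(S_1)+\sum_iy_ig_i-Le^{-\Lambda}.$$
Combine this with Lemma 1, use $3Le^{-\Lambda}=\varepsilon/2$, and average over users. This gives the stated inequality.

*Spend.* Opportunity $i$ is won with probability at most $\rho_i\,\mathbb E[1/\max(\xi_i,e^{-\Lambda})]$. Splitting the expectation at $e^{-\Lambda}$ and at $1$ bounds it by $1+\Lambda+1\le3\Lambda$. The spend is thus at most
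$$3\Lambda\kappa\sum_ac(a)\big(y(a)+1/Z\big)\le6\Lambda\kappa B=30\Gamma\Lambda^2B .\qquad∎$$

### A.4. Proof of Theorem 1

Every $y\in\mathcal Y$ satisfies $\sum_ac(a)y(a)\le B$, so Proposition 3 gives the bound on spend.

Fix the past and the user of round $t$. The variable $z$ has density $1/(z\ln Z)$ on $[1,Z]$. Averaging over the sign,
$$\mathbb E\big[\hat g_t\mathbf 1\{I=i\}\big]=\kappa\int_1^Ze^{-z\rho_i}\,\mathbb E\,R(i\mid S_z\setminus\{i\})\,\frac{dz}{z}.$$
This equals $g_i$ by (4), because $\mathbb P(i\notin S_z)=e^{-z\rho_i}$. Given the past, the mean gain of a score $y$ is therefore $\sum_ag_{y_t}(a)y(a)$.

Let $y^*\in\mathcal Y$ be the score of an optimal strategy on $\Pi$. Averaging Proposition 3 over its policies and over $t$ gives
$$\mathrm{OPT}_\Pi(B)-\mathbb E[\mathrm{Revenue}]\le\frac1T\,\mathbb E\sum_t\sum_ag_{y_t}(a)\big(y^*(a)-y_t(a)\big)+\frac\varepsilon2\le\varepsilon .$$

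It remains to bound the regret. In each round, the gains lie in an interval of length at most $H=2L\kappa\ln Z$. An extreme strategy with spend at most $B$ mixes at most two policies, so $\mathcal Y$ is the convex hull of at most $|\Pi|^2$ points. Exponential weights over $n$ points has regret at most $H\sqrt{(T/2)\ln n}$ on every sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Here this is at most $H\sqrt{T\ln|\Pi|}\le\varepsilon T/2$.

When $\Pi$ contains all policies, $\mathcal Y$ is the polytope of scores in $[0,1]^{\mathcal A}$ with $\sum_ac(a)y(a)\le B$. Its diameter is at most $\sqrt{|\mathcal A|}$ and the gradients have norm at most $H$. Projected gradient ascent then has regret at most $H\sqrt{|\mathcal A|T}$ (Zinkevich 2003). ∎

### A.5. Proof of Theorem 2

Let $N$ be a large power of 2, and set $k=N^7$, $L=2k^2N^2$ and $B=k$. Every user has the same $L$ opportunities, each with price 1. An instance is indexed by a hidden set $O$ of $k$ opportunities. For a won set $S$, write $a=|S\cap O|$ and $b=|S\setminus O|$.

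*Step 1: users at $\log_2N$ scales.* Let $\theta\in\{1/2,1/4,\dots,1/N\}$ and $q=\theta/k$. We define two kinds of users. Both have $N$ stages and convert when every stage contains a won display.

- For a *null user*, each display independently joins each given stage with probability $q$, and joins no stage with probability $1-Nq$. Her conversion probability is a function $f_\theta(a+b)$.
- For a *planted user*, displays outside $O$ are treated in the same way. With probability $\theta$, a uniformly random sequence of $N$ distinct members of $O$ is placed one per stage. All other members of $O$ join no stage. Her conversion probability is a function $\tilde f_\theta(a,b)$, and $\tilde f_\theta(k,0)=\theta$.

Let $D_\theta(a,b)=\big(f_\theta(a+b)-\tilde f_\theta(a,b)\big)\mathbf 1\{a\le N\}$ and $\delta=3N^4/k^2$. We claim that
$$|D_\theta(a,b)|\le\delta,\qquad|D_\theta(a,b+1)-D_\theta(a,b)|\le\delta Nq(1-q)^b. \tag{8}$$

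Let $a\le N$, and let $X$ be the set of realized (display, stage) assignments within $S\cap O$. There are at most $N^2$ possible assignments. For both kinds of users, each has probability $q$, and any two occur together with probability at most $1/k^2$.

For a function $\phi$ with values in $[0,m]$, the quantity
$$\phi(X)-\phi(\emptyset)-\sum_{e\in X}\big(\phi(\{e\})-\phi(\emptyset)\big)$$
vanishes when $|X|\le1$, and is at most $3m\binom{|X|}2$ in absolute value. The subtracted terms have the same mean for both kinds, and $\mathbb E\binom{|X|}2\le N^4/(2k^2)$. So the two means of $\phi(X)$ differ by at most $m\delta$.

Apply this first to the conversion probability given $X$, with $m=1$. Then apply it to the increase of that probability when $b$ grows by one. The new display matters only if it joins a stage missed by the other $b$, so we may take $m=Nq(1-q)^b$. This proves (8).

*Step 2: a user who cancels the difference.* Define
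$$\Psi_\theta(n)=4N\delta\sum_{l=0}^{n-1}\big(2-(1-q)^l\big),\qquad K_\theta(a,b)=D_\theta(a,b)+\Psi_\theta(a+b).$$
The increments of $\Psi_\theta$ lie in $[4N\delta,8N\delta]$. Hence $K_\theta$ is nondecreasing, $K_\theta(0,0)=0$ and $K_\theta\le9N\delta L$.

For $a\le N$, we have $(1-q)^a\ge1/2$, and (8) gives
$$K_\theta(a+1,b+1)-K_\theta(a+1,b)-K_\theta(a,b+1)+K_\theta(a,b)\ge4N\delta q(1-q)^{a+b}-2N\delta q(1-q)^b\ge0 .$$
For $a>N$, only the convex term $\Psi_\theta$ contributes. So, after scaling, $K_\theta$ is a funnel reward with unit doses and two stages, $O$ and its complement.

*Step 3: the instance.* Let $Q=\sum_\theta\theta^{-1}\le2N$. Draw $\theta$ with probability $\theta^{-1}/Q$. By a fair coin, the user is either a planted user or has reward $K_\theta$. Multiply all mean rewards by $\alpha=1/(9N\delta L)=1/(54N^7)$, and let realized rewards be Bernoulli.

Winning $S$ then pays 1 with probability $\nu J(a,b)$, where $\nu=\alpha/(2Q)\ge1/(216N^8)$ and
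$$J(a,b)=\sum_\theta\theta^{-1}\big(\tilde f_\theta+K_\theta\big)(a,b).$$
In particular, $\mathrm{OPT}(B)\ge\nu J(k,0)\ge\nu\log_2N\ge\nu\ln N\ge1/L$.

*Step 4: the set $O$ is hidden.* Let $J_0(n)=\sum_\theta\theta^{-1}(f_\theta+\Psi_\theta)(n)$, so that $\nu J_0\le1$ on $\{0,\dots,L\}$. If $a\le N$, then $J(a,b)=J_0(a+b)$ exactly. In general, $f_\theta$ and $\tilde f_\theta$ both lie in $[1-N(1-q)^b,1]$, so $\nu|J-J_0|\le Ne^{-b/(kN)}$.

Fix $S$ and draw $O$ uniformly. If $|S|>2kN^2$, then $b\ge kN^2$. Otherwise,
$$\mathbb P(a\ge N)\le\binom kN\Big(\frac{|S|}L\Big)^N\le\frac1{N!}.$$
In both cases,
$$\mathbb E\,\big|\nu J(a,b)-\nu J_0(|S|)\big|\le Ne^{-N}. \tag{9}$$

*Step 5: without $O$, revenue is expensive.* For a null user, the events that the different stages are occupied are negatively associated (Dubhashi and Ranjan 1998). Hence $f_\theta(n)\le(1-(1-q)^n)^N$. We bound $J_0(n)$ in three parts.

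- If $qn\le\frac14\ln N$, then $(1-q)^n\ge N^{-1/2}$ and $f_\theta(n)\le e^{-\sqrt N}$. These scales contribute at most $2Ne^{-\sqrt N}$.
- The other scales have $\theta^{-1}<4n/(k\ln N)$. The $\theta^{-1}$ are distinct powers of 2, so these scales contribute at most $8n/(k\ln N)$.
- The terms $\Psi_\theta$ contribute at most $16N^2\delta n=48n/(kN)$.

Since $J_0(0)=0$, for large $N$ and all $n$ we get
$$J_0(n)\le\frac{9n}{k\ln N}. \tag{10}$$

*Step 6: conclusion.* Features and prices carry no information. An algorithm therefore chooses $T$ sets adaptively and sees one Bernoulli reward for each. Let $S$ be a further set drawn from its output.

Draw $O$ uniformly. Couple the run with one in which rewards have mean $\nu J_0$, and which is thus independent of $O$. By (9), the two runs differ with probability at most $TNe^{-N}$. Applying (9) to $S$ as well, and then (10), the mean revenue is at most
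$$\frac{9\nu\,\mathbb E|S|}{k\ln N}+(T+1)Ne^{-N}.$$
If $T\le e^{N/2}$ and $\mathbb E|S|\le k\ln^2N/20$, this is less than $\frac12\nu\ln N\le\frac12\mathrm{OPT}(B)$ for large $N$. The algorithm therefore fails for some $O$. Since $N\ge L^{1/17}$, the theorem follows. ∎

## References

- Bompaire M, Désir A, Heymann B (2020) Fixed point label attribution for real-time bidding. arXiv:2012.01767.
- Bompaire M, Gilotte A, Heymann B (2021) Causal models for real time bidding with repeated user interactions. *KDD*.
- Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games*. Cambridge University Press.
- Chan THH, Ma S (2025) Density decomposition in dual-modular optimization: markets, fairness, and contracts. arXiv:2505.19499.
- Derks J (1992) A short proof of the inclusion of the core in the Weber set. *Int. J. Game Theory* 21.
- Dubhashi D, Ranjan D (1998) Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13.
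- El Halabi M, Jegelka S (2020) Optimal approximation for unconstrained non-submodular minimization. *ICML*.
- Filmus Y, Ward J (2014) Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43.
- Fujishige S (1980) Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5.
- Hazan E, Kale S (2012) Online submodular minimization. *JMLR* 13.
- Heymann B, Gilotte A, Chan-Renous R (2023) Repeated bidding with dynamic value. arXiv:2308.01755.
- Heymann B, Sakhi O (2026) Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133.
- Iyengar G, Singal R (2024) Model-free approximate Bayesian learning for large-scale conversion funnel optimization. arXiv:2401.06710.
- Kalai E, Samet D (1987) On weighted Shapley values. *Int. J. Game Theory* 16.
- Kearns M, Mansour Y, Ng A (1999) Approximate planning in large POMDPs via reusable trajectories. *NIPS*.
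- Patard E, Pla C, Heymann B, Loiseau P (2026) DynamAuction: a reinforcement learning environment for repeated auctions with dynamic value. arXiv:2611.14000.
- Shi Y, Ran Y, Zhang Z, Willson J, Tong G, Du DZ (2018) Approximation algorithm for the partial set multi-cover problem. arXiv:1811.08185.
- Singal R, Besbes O, Désir A, Goyal V, Iyengar G (2022) Shapley meets uniform: an axiomatic framework for attribution in online advertising. *Management Science* 68.
- Svitkina Z, Fleischer L (2011) Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40.
- Vondrák J (2013) Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42.
- Weber RJ (1988) Probabilistic values for games. In *The Shapley Value*. Cambridge University Press.
- Zhang Q, Deng Z, Chen Z, Hu H, Yang Y (2022) Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*.
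- Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
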